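# An inverse problem for stochastic optimal control with fixed marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the minimal cost $V(P_0,P_1)$ of the stochastic optimal control problem with fixed marginals reveals about the Lagrangian $L(t,x;u)$. In dimension $d\ge2$, consider two Lagrangians which satisfy a uniform version of the assumptions of the Mikami–Thieullen duality theorem. Suppose that they agree for large $|x|$, or that for both of them $L(t,x;0)$ decays faster than every power of $|x|$. We prove that they have the same $V$ if and only if they differ by a null Lagrangian on the open set of velocities used by optimal feedback controls. Their minimizers then coincide, and the Lagrangians themselves coincide if they are time independent. The restriction to this set is necessary. For a certain cost $a(x)|u|^2/2$ we find a region of space-time in which, in spite of the noise, a half-space of velocities is never used.

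*Keywords:* Stochastic control; Duality theorem; Inverse problem; Null Lagrangian

## 1. Introduction

Let $Q:=[0,1]\times\mathbf R^d$, let $L(t,x;u):Q\times\mathbf R^d\to[0,\infty)$ be convex in $u$, and let $P_0,P_1$ be Borel probability measures on $\mathbf R^d$. The Monge–Kantorovich problem with Lagrangian $L$ is

$$\mathcal T(P_0,P_1):=\inf E\Big[\int_0^1L(t,\phi(t);\dot\phi(t))\,dt\Big],\tag{1.1}$$

where $\phi$ runs over random absolutely continuous curves with laws $P_0,P_1$ at times $0,1$. Mikami and Thieullen [11] studied its stochastic version

$$V(P_0,P_1):=\inf E\Big[\int_0^1L(t,X(t);\beta_X(t,X))\,dt\Big].\tag{1.2}$$

Here $X$ has the same two marginals and $dX=\beta_X(t,X)dt+dW_X$, where $\beta_X$ is non-anticipating and $W_X$ is a Brownian motion for the filtration of $X$.

In this paper we reverse the problem. Suppose that $V(P_0,P_1)$ is known for all $P_0,P_1$, but $L$ is not. Are the minimizers determined? Is $L$?

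One ambiguity is always present. Write $D$ for the gradient in $x$ and put

$$\mathcal N\psi(t,x;u):=\partial_t\psi(t,x)+\tfrac12\triangle\psi(t,x)+\langle u,D\psi(t,x)\rangle .$$

Let $\mathcal C$ be the set of $\psi\in C^{1,2}(Q)$ for which $\psi$ and $D\psi$ are bounded, and let $\mathcal C_0$ consist of those which vanish at $t=0$ and $t=1$. For $\psi\in\mathcal C_0$ we call $\mathcal N\psi$ a *null Lagrangian*. By Itô's formula it contributes nothing to (1.2).

**Remark 1.1.** Without noise much more is lost. Let $\Phi(t,\cdot)$ be a smooth family of diffeomorphisms, with $\Phi(t,x)=x$ outside a compact subset of $(0,1)\times\mathbf R^d$. The Lagrangian $L(t,\Phi;\partial_t\Phi+(D\Phi)u)$ has the same $\mathcal T$ as $L$, while the minimizers are moved by $\Phi^{-1}$. Thus $\mathcal T$ does not tell where the mass is at time $1/2$.

We use the duality theorem to translate the question. Put $H(t,x;z):=\sup_u\{\langle z,u\rangle-L(t,x;u)\}$. The term "admissible" is defined in Section 2.

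**Proposition 1.1** (*[11, Lemma 3.3, (4.3), Theorem 2.1 and Corollary 2.1]*). *Let $L$ be admissible. For $f\in C_b^\infty(\mathbf R^d)$, the equation*

$$\partial_t\varphi+\tfrac12\triangle\varphi+H(t,x;D\varphi)=0,\qquad\varphi(1,\cdot)=f\tag{1.3}$$

*has a unique solution $\varphi^f\in\mathcal C$, and*

$$\varphi^f(0,x)=\sup_P\Big\{\int f\,dP-V(\delta_x,P)\Big\},\tag{1.4}$$

$$V(P_0,P_1)=\sup_f\Big\{\int f\,dP_1-\int\varphi^f(0,\cdot)\,dP_0\Big\}.\tag{1.5}$$

*Put $b^f(t,x):=D_zH(t,x;D\varphi^f(t,x))$. If $V(P_0,P_1)$ is finite and $X$ is a minimizer, then $\beta_X(t,X)=\lim_nb^{f_n}(t,X(t))$ holds $dt\,dP$-a.e. for some sequence $f_n\in C_b^\infty(\mathbf R^d)$.*

The velocities used by the optimal feedback controls $b^f$ form the set

$$\Sigma:=\{(t,x,b^f(t,x)):(t,x)\in Q,\ f\in C_b^\infty(\mathbf R^d)\}.$$

For $d\ge2$, and under either of two conditions at spatial infinity, we show that two admissible Lagrangians have the same $V$ exactly when they differ by a null Lagrangian on $\Sigma$ (Theorem 2.1). In contrast with Remark 1.1, their minimizers are then the same (Corollary 2.1). One of the two conditions holds whenever zero drift costs nothing, so the dependence of $L$ on $x$ need not die out at infinity.

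Since the noise takes the process everywhere, one might expect that $\Sigma=Q\times\mathbf R^d$. This is true if $D_xL$ is bounded (Proposition 2.1), but it fails for some costs $a(x)|u|^2/2$ (Theorem 2.2).

We turn to earlier work. By (1.4) and (1.5), to know $V$ is to know the map $f\mapsto\varphi^f(0,\cdot)$. When $L=|u|^2/2+c(t,x)$, the function $e^\varphi$ solves a linear heat equation, and one obtains the initial-to-final inverse problem. Caro and Ruiz [3] posed this problem for the Schrödinger equation. For the heat equation, Alberola, Aroua and Caro [1] proved uniqueness when $d\ge2$ and the potential decays super-exponentially. Their potentials may be much rougher than our Lagrangians. For a general $L$ there is no such transform, and the linearization of (1.3) contains an unknown drift which need not be a gradient.

On a bounded domain, Caro and Kian [2] recovered such a drift from lateral boundary measurements, and deduced information on quasi-linear terms at the initial time. Our Lemmas 3.5 and 3.6 are counterparts of their linear result with data only at the two end times. Other inverse problems in stochastic control and optimal transport are studied in [12,13]. To our knowledge the present question has not been considered.

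Several of our tools are borrowed. Linearization of a nonlinear inverse problem is due to Isakov [7], and uniqueness on a set of attainable values appears in [8]. Lemma 3.5 is a probabilistic form of the high velocity method of Enss and Weder [4]. We also use the backward uniqueness theorem of [5], the method of Li and Yau [10], and a random clock of the kind constructed in [14].

Section 2 contains the statements, Section 3 the lemmas and Section 4 the proofs. The random clock is described in the Appendix.

## 2. Uniqueness theorem and applications

We call $L\ge0$ *admissible* if it has the following properties.

(H.1) $L\in C^3(Q\times\mathbf R^d)$ and $D_u^2L$ is positive definite. For every $r>0$, the function $L$, its derivatives up to order three and $(D_u^2L)^{-1}$ are bounded on $Q\times\{|u|\le r\}$.

(H.2) $L\ge C^{-1}|u|^\delta-C$ and $|D_xL|\le C(1+L)$ for some $\delta>1$ and $C>0$.

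(H.3) $\log(1+L)$ is uniformly continuous in $(t,x)$, uniformly in $u$.

(H.4) Either $\delta=2$ in (H.2), or $(1+L(t,x;u))/(1+L(t,y;u))$ is bounded.

**Remark 2.1.** (i) These are (A.1)–(A.4) of [11], with more uniform bounds in (H.1). Examples are $a(t,x)(1+|u|^2)^{\delta/2}$, $a(t,x)\{(1+|u|^2)^{\delta/2}-1\}$ and $\langle A(t,x)u,u\rangle$, where the function $a$ and the symmetric matrix $A$ are uniformly positive and of class $C_b^3$.

(ii) The maps $D_uL(t,x;\cdot)$ and $D_zH(t,x;\cdot)$ are mutually inverse, and $D_zH$ is bounded for bounded $z$ [11, Remark 2.1 and Lemma 3.4]. By (H.1) and the implicit function theorem, $H$ and its derivatives up to order three are bounded on $Q\times\{|z|\le r\}$ for every $r$.

We first describe $\Sigma$.

**Proposition 2.1.** *Let $L$ be admissible.*

(i) *The closure of $\Sigma$ is the smallest closed set which contains $(t,X(t),\beta_X(t,X))$, $dt\,dP$-a.e., for every minimizer $X$ of every finite $V(P_0,P_1)$.*

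(ii) *$\Sigma$ is open in $Q\times\mathbf R^d$.*

(iii) *If $D_xL$ is bounded, then $\Sigma=Q\times\mathbf R^d$.*

A function $g$ on $Q$ is *rapidly decreasing* if $(1+|x|)^k g(t,x)$ is bounded for every $k$. We attach an index $i$ to the objects built from a Lagrangian $L_i$, and use one of the following conditions.

(C.1) There is $R>0$ such that $L_1(t,x;u)=L_2(t,x;u)$ whenever $|x|>R$.

(C.2) $L_1(t,x;0)$ and $L_2(t,x;0)$ are rapidly decreasing.

Condition (C.1) does not restrict the common part of the two Lagrangians, and (C.2) does not require $L_1-L_2$ to decay for $u\ne0$.

**Theorem 2.1** (*Uniqueness Theorem*). *Let $d\ge2$, let $L_1,L_2$ be admissible, and suppose that* (C.1) *or* (C.2) *holds. Then the following are equivalent.*

(a) *$V_1(P_0,P_1)=V_2(P_0,P_1)$ for all $P_0,P_1$.*

(b) *$V_1(\delta_x,P)=V_2(\delta_x,P)$ for all $x$ and $P$.*

(c) *There is $\psi\in\mathcal C_0$ such that*

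$$L_2-L_1=\mathcal N\psi\quad\text{on }\Sigma_1.\tag{2.1}$$

*In this case $\varphi_2^f=\varphi_1^f+\psi$ and $b_2^f=b_1^f$ for all $f\in C_b^\infty(\mathbf R^d)$. In particular $\Sigma_2=\Sigma_1$.*

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, suppose that $V_1=V_2$. Then $V_1(P_0,P_1)$ and $V_2(P_0,P_1)$ have the same minimizers whenever they are finite.*

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, suppose that $V_1=V_2$.*

(i) *If $L_2-L_1$ does not depend on $t$, then $L_1=L_2$.*

(ii) *If $L_2-L_1$ is real analytic in $u$, or if $D_xL_1$ is bounded, then* (2.1) *holds on all of $Q\times\mathbf R^d$.*

For example, the costs $\langle A(t,x)u,u\rangle$ of Remark 2.1 satisfy (C.2), and $\mathcal N\psi$ is affine in $u$. Hence, within this class and for $d\ge2$, $V$ determines $A$.

Our second theorem shows that $\Sigma_1$ cannot be replaced by $Q\times\mathbf R^d$ in (2.1). Let $e_1,\dots,e_d$ be the standard basis of $\mathbf R^d$.

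**Theorem 2.2.** *Let $d\ge2$ and $\varepsilon=10^{-3}$. Take $a\in C^\infty(\mathbf R^d;[\varepsilon^2,1])$ with $a=1$ for $|x|\le2$ and $a=\varepsilon^2$ for $|x|\ge2+\varepsilon$, and put $L_1:=a(x)|u|^2/2$. Then there is $C_0$ such that, for all $f\in C_b^\infty(\mathbf R^d)$,*

$$\langle e_1,b_1^f(t,x)\rangle\ge-C_0\qquad(0\le t\le1/2,\ |x-e_1|\le\varepsilon).\tag{2.2}$$

*Consequently there is an admissible $L_2$ such that* (C.1) *and* (C.2) *hold and $V_1=V_2$, although $L_2-L_1$ is not affine in $u$.*

The mechanism is that a fast optimal particle leaves the expensive ball through the nearest point of its boundary, whatever its destination is.

**Remark 2.2.** (i) Conditions (C.1) and (C.2) cannot both be omitted. Take a smooth curve $\gamma\not\equiv0$ with $\gamma(0)=\gamma(1)=0$. The map $X\mapsto X+\gamma$ shows that $|u|^2/2$ and $|u-\dot\gamma(t)|^2/2$ have the same $V$ and different minimizers. We do not know whether such moving frames are the only additional ambiguity in general.

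(ii) We do not treat $d=1$, where the X-ray transform used in Lemma 3.5 is not injective.

## 3. Lemmas

We write $\|\cdot\|$ for the supremum norm and put $\mathcal L_b:=\partial_t+\frac12\triangle+\langle b,D\rangle$. Let $\mathcal B$ be the set of bounded $b\in C^1(Q;\mathbf R^d)$ whose first derivatives in $(t,x)$ are bounded and uniformly Hölder continuous.

For $b\in\mathcal B$, let $E_b^{t,x}$ refer to the diffusion $dX=b(s,X)ds+dW$ with $X(t)=x$, and let $p_b(t,x;s,y)>0$ be its transition density. For $h\in C_b^\infty(\mathbf R^d)$, the function

$$v_b^h(t,x):=E_b^{t,x}[h(X(1))]$$

is the solution in $\mathcal C$ of $\mathcal L_bv=0$, $v(1,\cdot)=h$. We freely use the Schauder estimates and the Gaussian bounds on $p_b$ and $D_xp_b$ (see [6,9]). For bounded $b$ and $w\in\mathcal C$, the maximum principle, Duhamel's formula and Gronwall's inequality give

$$\|w\|\le\|w(1,\cdot)\|+\|\mathcal L_bw\|,\qquad\|Dw\|\le C(\|Dw(1,\cdot)\|+\|\mathcal L_bw\|),\tag{3.1}$$

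where $C$ depends only on $d$ and an upper bound for $\|b\|$.

The first two lemmas concern Eq. (1.3).

**Lemma 3.1.** *Let $L$ be admissible and $f\in C_b^\infty(\mathbf R^d)$. Then $D\varphi^f$ and $b^f$ belong to $\mathcal B$, and*

$$\mathcal L_{b^f}\varphi^f=L(t,x;b^f),\qquad\mathcal L_{b^f}D\varphi^f=D_xL(t,x;b^f).\tag{3.2}$$

*Moreover $\|D\varphi^f\|\le\|Df\|+C(1+\|f\|)$, where $C$ depends only on $L$.*

**Proof.** Regard (1.3) as a heat equation with the bounded source $H(t,x;D\varphi^f)$. Then $D\varphi^f$ is uniformly Hölder continuous, and so is the source. Hence $\varphi^f\in C_b^{1+\alpha/2,2+\alpha}(Q)$ for some $\alpha\in(0,1)$. The gradient of the source is now in $C_b^{\alpha/2,\alpha}(Q)$, so $D\varphi^f\in C_b^{1+\alpha/2,2+\alpha}(Q)$. With Remark 2.1(ii), this proves the first assertion.

At $z=D\varphi^f$ we have $H=\langle z,b^f\rangle-L(t,x;b^f)$ and $D_xH=-D_xL(t,x;b^f)$. Thus (3.2) follows from (1.3) and its derivative in $x$. By Itô's formula,

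$$D\varphi^f(t,x)=E_{b^f}^{t,x}\Big[Df(X(1))-\int_t^1D_xL(s,X(s);b^f(s,X(s)))\,ds\Big].\tag{3.3}$$

Since $H\ge-L(t,x;0)$, we have $\varphi^f\ge-\|f\|-\|L(\cdot,\cdot;0)\|$. By (3.2), the expected integral of $L$ along $X$ is therefore at most $2\|f\|+\|L(\cdot,\cdot;0)\|$. Now apply (H.2) to (3.3). □

**Lemma 3.2.** *Let $L$ be admissible, $f,h\in C_b^\infty(\mathbf R^d)$ and $w:=\varphi^{f+h}-\varphi^f$. Then*

$$\|Dw\|\le C\|Dh\|,\qquad|w(t,x)|\le C\|h\|e^{-\operatorname{dist}(x,\operatorname{supp}h)},\tag{3.4}$$

$$\|w-v_{b^f}^h\|+\|Dw-Dv_{b^f}^h\|\le C\|Dh\|^2,\tag{3.5}$$

*where $C$ depends only on $L$ and an upper bound for the $C_b^1$ norms of $f$ and $h$.*

**Proof.** We have $\mathcal L_{\tilde b}w=0$, where $\tilde b:=\int_0^1D_zH(t,x;D\varphi^f+\lambda Dw)\,d\lambda$. By Lemma 3.1, $\|\tilde b\|\le C$. Hence (3.4) follows from (3.1) and from $w=v_{\tilde b}^h$. Since $|\tilde b-b^f|\le C|Dw|$, we obtain $\|\mathcal L_{b^f}w\|\le C\|Dh\|^2$. Applying (3.1) to $w-v_{b^f}^h$ gives (3.5). □

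We quote the backward uniqueness theorem. It requires no condition on the lateral boundary.

**Lemma 3.3** (*[5, Theorem 5.1]*). *Let $\Pi$ be an open half-space and $s<1$. Let $w$ be bounded and of class $C^{1,2}$ on $[s,1]\times\overline\Pi$. If*

$$|\partial_tw+\tfrac12\triangle w|\le C(|w|+|Dw|)\quad\text{in }(s,1)\times\Pi$$

*and $w(s,\cdot)=0$ in $\Pi$, then $w=0$ in $[s,1]\times\Pi$.*

By time reversal the same is true for $\partial_t-\frac12\triangle$ if $w(1,\cdot)=0$. Both statements extend to $\{|x|>R\}$ and to $\mathbf R^d$, which are unions of half-spaces.

**Lemma 3.4.** *For $b\in\mathcal B$ and $(t,x)\in Q$, the linear map $h\mapsto Dv_b^h(t,x)$ from $C_b^\infty(\mathbf R^d)$ to $\mathbf R^d$ is onto.*

**Proof.** This is clear for $t=1$. Let $t<1$ and let $\omega$ be orthogonal to the range. Put $\rho(s,y):=\langle\omega,D_xp_b(t,x;s,y)\rangle$, so that $\rho(1,\cdot)=0$. By the Chapman–Kolmogorov equation, on every $[s_0,1]\times\mathbf R^d$ with $s_0>t$ the function $\rho$ is a bounded classical solution of

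$$\partial_s\rho=\tfrac12\triangle\rho-\langle b,D\rho\rangle-(\operatorname{div}b)\rho.\tag{3.6}$$

Lemma 3.3 gives $\rho=0$ for $s>t$. On the other hand, by Duhamel's formula,

$$\int\rho(s,y)h(y)\,dy=\langle\omega,D_xE_b^{t,x}[h(X(s))]\rangle\to\langle\omega,Dh(x)\rangle\quad(s\downarrow t).$$

Hence $\omega=0$. □

The next two lemmas recover a drift from its transition density between times $0$ and $1$.

**Lemma 3.5.** *Let $d\ge2$ and let $b_1,b_2\in\mathcal B$ be rapidly decreasing. If*

$$p_{b_1}(0,x;1,y)=p_{b_2}(0,x;1,y)\qquad(x,y\in\mathbf R^d),\tag{3.7}$$

*then $b_1=b_2$.*

**Proof.** By interpolation with their Hölder bounds, the first derivatives of $b_i$ are rapidly decreasing too. For a Brownian motion $Y$ with constant drift, put

$$Z_i(Y):=\exp\Big(\int_0^1\langle b_i(t,Y(t)),dY(t)\rangle-\frac12\int_0^1|b_i(t,Y(t))|^2dt\Big).$$

By Girsanov's theorem and (3.7), $E[Z_i(y+W)h(y+W(1))]$ is independent of $i$ for every $y$ and every Borel $h\ge0$. Fix $t_0\in(0,1)$, $x\in\mathbf R^d$ and a unit vector $\omega$. Take $y=x-Nt_0\omega$ and $h(y')=\exp(N\langle\omega,y'-y\rangle-N^2/2)$. The Cameron–Martin formula gives

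$$E[Z_1(Y_N)]=E[Z_2(Y_N)],\qquad Y_N(t):=x+N(t-t_0)\omega+W(t).\tag{3.8}$$

We shall let $N\to\infty$.

We first obtain uniform integrability. Put $\theta:=\arctan$, $\xi:=\langle\omega,Y_N\rangle$ and $T_N:=N\int_0^1\theta'(\xi(t))dt$. Since $|\theta''|\le\theta'\le1$, Itô's formula shows that

$$\exp\Big(\lambda N\int_0^t\theta'(\xi(s))\,ds-2\lambda\theta(\xi(t))\Big)$$

is a supermartingale when $\lambda>0$ and $N\ge1+2\lambda$. For such $N$,

$$E[e^{\lambda T_N}]\le e^{2\pi\lambda}.\tag{3.9}$$

For a continuous, rapidly decreasing $q$, put $Iq(y):=\int_{\mathbf R}q(t_0,y+s\omega)ds$. The substitution $t=t_0+s/N$ and dominated convergence give

$$N\int_0^1q(t,Y_N(t))\,dt\to Iq(x+W(t_0))\quad\text{a.s.}\tag{3.10}$$

The left hand side is at most $CT_N$ in absolute value.

Now $Z_i(Y_N)$ is the product of $\exp(N\int_0^1\langle\omega,b_i(t,Y_N)\rangle dt)$ and the stochastic exponential of $\int\langle b_i(t,Y_N),dW\rangle$. The second factor is bounded in every $L^p$, $p<\infty$, because $b_i$ is bounded. It tends to $1$ in probability, by (3.10) for $q=|b_i|^2$. From (3.9) and (3.10),

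$$Z_i(Y_N)\to G_i(x+W(t_0))\quad\text{in every }L^p,\qquad G_i:=\exp(I\langle\omega,b_i\rangle).\tag{3.11}$$

Convolution with a Gaussian density is injective on bounded continuous functions. Since $x$ is arbitrary, (3.8) implies $G_1=G_2$.

Put $g:=b_2-b_1$. We have shown that $I\langle\omega,g\rangle=0$ for all $\omega$ and $t_0$. The Fourier transform in $x$ therefore satisfies $\langle\omega,\hat g(t_0,k)\rangle=0$ whenever $\omega\perp k$. Hence $Dg$ is symmetric, and $g=D\chi$ for

$$\chi(t,x):=-\int_0^\infty\langle e_1,g(t,x+se_1)\rangle\,ds\in C^{1,2}(Q).$$

As $d\ge2$, the oscillation of $\chi(t,\cdot)$ on large spheres tends to zero, so $\chi$ vanishes at infinity. For $x\neq0$ we may thus compute $\chi(t,x)$ by integrating $g$ along the outward ray from $x$. This shows that $\chi$ and $\partial_t\chi$ are rapidly decreasing. So is

$$q:=\mathcal L_{b_1}\chi+\tfrac12|D\chi|^2 .$$

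By Itô's formula,

$$Z_2(Y)=Z_1(Y)e^{\Theta(Y)},\qquad\Theta(Y):=\chi(1,Y(1))-\chi(0,Y(0))-\int_0^1q(t,Y(t))\,dt.\tag{3.12}$$

Next we examine the term of order $1/N$ in (3.8). The variables $\Theta(Y_N)$ are uniformly bounded. Since $0<t_0<1$, both $N\chi(0,Y_N(0))$ and $N\chi(1,Y_N(1))$ tend to zero in every $L^p$. By (3.9)–(3.11),

$$0=NE[Z_1(Y_N)(e^{\Theta(Y_N)}-1)]\to-E[(G_1Iq)(x+W(t_0))].$$

As before, $G_1Iq=0$. Thus $Iq=0$ for all $\omega$ and $t_0$. Every $k$ is orthogonal to some unit vector $\omega$, so $\hat q=0$ and $q=0$.

By (3.12), $p_{b_2}(0,x;1,y)=e^{\chi(1,y)-\chi(0,x)}p_{b_1}(0,x;1,y)$. Hence $\chi(1,\cdot)$ is constant, and the constant is zero. Finally $\mathcal L_{b_1}e^\chi=qe^\chi=0$, and (3.1) applied to $e^\chi-1$ gives $\chi=0$. □

**Lemma 3.6.** *Let $d\ge2$ and $b_1,b_2\in\mathcal B$. If* (3.7) *holds and $b_1=b_2$ for $|x|>R$, then $b_1=b_2$.*

**Proof.** Take $\zeta\in C_c^\infty(\mathbf R^d)$ with $\zeta=1$ for $|x|\le R+1$. By Lemma 3.5, it is enough to show that (3.7) also holds for $\zeta b_1$ and $\zeta b_2$. Put

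$$\Gamma:=\{(s,x)\in Q:s=0\text{ or }|x|>R\}.$$

For $h\in C_b^\infty(\mathbf R^d)$, (3.7) and Lemma 3.3 give

$$v_{b_1}^h=v_{b_2}^h\quad\text{on }\Gamma.\tag{3.13}$$

Let $s<1$, and let $m\in C_c^\infty(\mathbf R^d)$ satisfy $\{s\}\times\operatorname{supp}m\subset\Gamma$. Let $\rho_i$ be the bounded solution of (3.6) for $b_i$ with $\rho_i(s,\cdot)=m$. Since $\int\rho_i(1,\cdot)h=\int m\,v_{b_i}^h(s,\cdot)$, (3.13) implies $\rho_1(1,\cdot)=\rho_2(1,\cdot)$. A second use of Lemma 3.3 gives $\rho_1=\rho_2$ on $[s,1]\times\{|x|>R\}$.

For bounded, uniformly Hölder continuous $F$, put $K_iF(s,x):=E_{b_i}^{s,x}[\int_s^1F(t,X(t))dt]$. Then $\mathcal L_{b_i}K_iF=-F$ and $\int m\,K_iF(s,\cdot)=\int_s^1\int\rho_iF$. Therefore

$$K_1F=K_2F\ \text{ on }\Gamma\quad\text{if }F=0\text{ for }|x|\le R.\tag{3.14}$$

Now put $w_1:=v_{\zeta b_1}^h$ and $F:=(\zeta-1)\langle b_1,Dw_1\rangle$. Then $\mathcal L_{b_1}w_1=-F$, so $w_1=v_{b_1}^h+K_1F$. Define $w_2:=v_{b_2}^h+K_2F$. By (3.13) and (3.14), $w_2=w_1$ on $\Gamma$. In particular $F=(\zeta-1)\langle b_2,Dw_2\rangle$, which means that $\mathcal L_{\zeta b_2}w_2=0$. Thus $w_2=v_{\zeta b_2}^h$. Since $w_1(0,\cdot)=w_2(0,\cdot)$ for every $h$, (3.7) holds for $\zeta b_1$ and $\zeta b_2$. □

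The last lemma is a Harnack inequality, which we need for Theorem 2.2. Let $d_a$ be the distance on $\mathbf R^d$ with length element $\sqrt{a(x)}\,|dx|$.

**Lemma 3.7.** *Let $L=a(x)|u|^2/2$, with $a$ and $\varepsilon$ as in Theorem 2.2. There is $C$, independent of $f\in C_b^\infty(\mathbf R^d)$, such that for all $x,y$ and $0\le t<t+s\le3/4$,*

$$\varphi^f(t+s,y)-\varphi^f(t,x)\le(1+\varepsilon)\frac{d_a(x,y)^2}{2s}+C.$$

**Proof.** We follow the method of [10]. The function $\varphi:=\varphi^f$ is smooth. Put $\mathcal L:=\mathcal L_{b^f}$, $\mu:=1/a\ge1$ and $\eta:=\mu|D\varphi|^2/2$. Differentiating (1.3), we obtain $\mathcal L\partial_t\varphi=0$ and $\mathcal LD\varphi=-\frac12|D\varphi|^2D\mu$. In $\mathcal L\eta$ the terms which are cubic in $D\varphi$ cancel, and

$$\mathcal L\eta=\frac\mu2|D^2\varphi|^2+\langle D\mu,D^2\varphi\,D\varphi\rangle+\frac14|D\varphi|^2\triangle\mu\ge\frac{(\triangle\varphi)^2}{4d}-C\eta .$$

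The function $F:=(1+\varepsilon)\partial_t\varphi+\eta$ is bounded, and $-\frac12\triangle\varphi=(F+\varepsilon\eta)/(1+\varepsilon)$. Hence, where $F\ge0$,

$$\mathcal LF\ge\frac{F^2+\varepsilon^2\eta^2}{4d}-C\eta\ge\frac{F^2-C_1^2}{4d},$$

with $C_1>0$ independent of $f$.

Put $\bar F(t):=C_1+4d/(1-t)$. Then $\mathcal L(F-\bar F)\ge0$ where $F>\bar F$, and $F<\bar F$ near $t=1$. Applying Itô's formula to the diffusion with drift $b^f$, up to the first time at which $F\le\bar F$, we obtain $F\le\bar F$ everywhere. So for $t\le3/4$ and $u\in\mathbf R^d$,

$$\partial_t\varphi+\langle u,D\varphi\rangle\le C-\frac{|D\varphi|^2}{2(1+\varepsilon)a}+\langle u,D\varphi\rangle\le C+\frac{1+\varepsilon}2a|u|^2 .$$

Integrate this along a minimizing geodesic from $x$ to $y$, run at constant speed in time $s$. □

## 4. Proofs of the results

**Proof of Proposition 2.1.** (i) By Proposition 1.1, the closure of $\Sigma$ carries every minimizer. Conversely, take the diffusion with drift $b^f$ and a nondegenerate Gaussian initial law $P_0$, and let $P_1$ be its terminal law. By (3.2) its cost is $\int f\,dP_1-\int\varphi^f(0,\cdot)dP_0$, so it is a minimizer by (1.5). Its marginals have full support. Thus any closed set which carries it contains the graph of $b^f$.

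(ii) The map $(t,x,z)\mapsto(t,x,D_zH(t,x;z))$ is a homeomorphism of $Q\times\mathbf R^d$. It suffices to show that the set of all points $(t,x,D\varphi^f(t,x))$ is open. Fix such a point $(t,x,z)$. By Lemma 3.4 there are $h_j$ with $Dv_{b^f}^{h_j}(t,x)=e_j$. For $p\in\mathbf R^d$ put

$$\Psi(t',x',p):=D\varphi^{f+\sum_jp_jh_j}(t',x').$$

By Lemma 3.2, $\Psi$ is continuous, and for some $r>0$ we have $|\Psi(t,x,p)-z-p|\le r/2$ whenever $|p|\le r$. If $(t',x',z')$ is close to $(t,x,z)$, then $p\mapsto p+z'-\Psi(t',x',p)$ maps the ball $\{|p|\le r\}$ into itself. Brouwer's theorem gives $p$ with $\Psi(t',x',p)=z'$.

(iii) Fix $(t,x,z)$, and put $M:=\|D_xL\|$ and $r:=|z|+M+1$. For $|p|\le r$ and $n\ge1$ let

$$f_p(y):=\sum_jnp_j\sin\frac{y_j-x_j}n .$$

Then $\|Df_p\|\le r$ and $|Df_p(y)-p|\le r|y-x|/n$. By (3.3), $\|D\varphi^{f_p}\|\le r+M$, so $b^{f_p}$ is bounded uniformly in $p$ and $n$. Using (3.3) again, we can fix $n$ so that $|D\varphi^{f_p}(t,x)-p|\le M+1$ for all $|p|\le r$. The continuous map $p\mapsto p+z-D\varphi^{f_p}(t,x)$ sends $\{|p|\le r\}$ into itself. At a fixed point, $D\varphi^{f_p}(t,x)=z$. □

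**Proof of Theorem 2.1.** Clearly (a) implies (b).

Suppose that (b) holds. By (1.4), $\varphi_1^f(0,\cdot)=\varphi_2^f(0,\cdot)$ for every $f$. Differentiating in $f$ by means of (3.5), we see that (3.7) holds for $b_1^f$ and $b_2^f$. We claim that

$$b_1^f=b_2^f\qquad(f\in C_c^\infty(\mathbf R^d)).\tag{4.1}$$

Assume first (C.1). Then $H_1=H_2$ for $|x|>R$. There $w:=\varphi_2^f-\varphi_1^f$ satisfies $|\partial_tw+\frac12\triangle w|\le C|Dw|$, and $w(0,\cdot)=0$. Lemma 3.3 gives $w=0$, and so $b_1^f=b_2^f$, for $|x|>R$. Now (4.1) follows from Lemma 3.6.

Assume next (C.2), and omit the index $i$. Since $L\ge0$ and $D_u^2L$ is bounded for $|u|\le1$,

$$|H(t,x;0)|\le L(t,x;0),\qquad|D_uL(t,x;0)|\le C\,L(t,x;0)^{1/2}.$$

Put $\tilde b:=\int_0^1D_zH(t,x;\lambda D\varphi^f)d\lambda\in\mathcal B$. Eq. (1.3) reads $\mathcal L_{\tilde b}\varphi^f=-H(t,x;0)$, so that

$$\varphi^f(t,x)=E_{\tilde b}^{t,x}\Big[f(X(1))+\int_t^1H(s,X(s);0)\,ds\Big].$$

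Every moment of $\sup_s|X(s)-x|$ is bounded uniformly in $(t,x)$. Hence $\varphi^f$ is rapidly decreasing. So is $D\varphi^f$, by interpolation with the bound on $D^2\varphi^f$. Since $D_zH$ vanishes at $z=D_uL(t,x;0)$,

$$|b^f(t,x)|\le C|D\varphi^f(t,x)-D_uL(t,x;0)|.$$

Thus $b_1^f$ and $b_2^f$ are rapidly decreasing, and (4.1) follows from Lemma 3.5.

In both cases, (3.5) and (4.1) show that for $f\in C_c^\infty(\mathbf R^d)$ the derivative of $\lambda\mapsto\varphi_2^{\lambda f}-\varphi_1^{\lambda f}$ vanishes on $Q$. Therefore

$$\varphi_2^f-\varphi_1^f=\varphi_2^0-\varphi_1^0=:\psi\in\mathcal C_0.\tag{4.2}$$

Any $f\in C_b^\infty(\mathbf R^d)$ agrees on arbitrarily large balls with functions in $C_c^\infty(\mathbf R^d)$ whose $C_b^1$ norms stay bounded. By (3.4), (4.2) holds for all such $f$. Differentiating (4.2) in $f$ gives $v_{b_1^f}^h=v_{b_2^f}^h$ on $Q$. Hence $\langle b_1^f-b_2^f,Dv_{b_1^f}^h\rangle=0$ for all $h$, and Lemma 3.4 extends (4.1) to all $f\in C_b^\infty(\mathbf R^d)$. With $b:=b_1^f=b_2^f$, (3.2) yields

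$$(L_2-L_1)(t,x;b)=\mathcal L_b(\varphi_2^f-\varphi_1^f)=\mathcal N\psi(t,x;b),$$

which is (c).

Finally suppose that (c) holds. Since $\Sigma_1$ is open, we may differentiate (2.1) in $u$. Fix $f$, and put $b:=b_1^f$ and $\varphi:=\varphi_1^f+\psi\in\mathcal C$. Then

$$D_uL_2(t,x;b)=D\varphi,\qquad L_2(t,x;b)=\mathcal L_b\varphi .$$

It follows that $b=D_zH_2(t,x;D\varphi)$ and

$$H_2(t,x;D\varphi)=\langle b,D\varphi\rangle-L_2(t,x;b)=-\partial_t\varphi-\tfrac12\triangle\varphi .$$

Thus $\varphi=\varphi_2^f$ and $b=b_2^f$. As $\psi(0,\cdot)=0$, the duality formula (1.5) gives (a). □

**Proof of Corollary 2.1.** Let $X$ be a minimizer of a finite $V_1(P_0,P_1)$. By continuity, (2.1) holds on the closure of $\Sigma_1$. By Proposition 2.1(i), it holds at $(t,X(t),\beta_X(t,X))$, $dt\,dP$-a.e. The function $\psi=\varphi_2^0-\varphi_1^0$ has bounded derivatives $\partial_t\psi$, $D\psi$ and $D^2\psi$, and $\beta_X$ is integrable by (H.2). By Itô's formula, the two costs of $X$ differ by $E[\psi(1,X(1))-\psi(0,X(0))]=0$. Hence $X$ is a minimizer of $V_2(P_0,P_1)$. The converse follows by symmetry. □

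**Proof of Corollary 2.2.** By Proposition 2.1(ii), every section $\{u:(t,x,u)\in\Sigma_1\}$ is open and nonempty. This and Proposition 2.1(iii) prove (ii).

For (i), note that the section is all of $\mathbf R^d$ when $t=1$, because $Df(x)$ is arbitrary. Since $\psi(1,\cdot)=0$, (2.1) at $t=1$ gives $L_2-L_1=\partial_t\psi(1,x)=:c(x)$. So $\mathcal N\psi$ is constant in $u$ on every section, and $D\psi=0$. Then $c(x)=\psi'(t)$ is a constant, which is zero because $\psi(0)=\psi(1)$. □

For Theorem 2.2, we use Lemma 3.7 to show that the optimal drift is close to a nonnegative multiple of $e_1$ in mean square. A martingale identity then turns this into a pointwise bound.

**Proof of Theorem 2.2.** Fix $f$, $t\le1/2$ and $x$ with $|x-e_1|\le\varepsilon$. The constants $C$ below do not depend on $f$, $t$ or $x$. Put $\varphi:=\varphi_1^f$ and let

$$X(s)=x+\int_0^sU(r)\,dr+W(s),\qquad U(s):=b_1^f(t+s,X(s)).$$

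The Appendix provides a positive adapted process $k$ and a stopping time $\tau_0\le\varepsilon^4$ such that

$$\sup_{s\le\tau_0}|W(s)|\le\varepsilon,\qquad\int_0^{\tau_0}k\,ds=1,\qquad E[\tau_0^{-1}]\le E\Big[\int_0^{\tau_0}k^2ds\Big]\le C.\tag{4.3}$$

Put

$$\tau:=\tau_0\wedge\inf\{s:|X(s)|=2\},\qquad T:=\tau^{-1}1_{\{\tau<\tau_0\}},\qquad J:=\int_0^\tau|U|^2ds.$$

Since $a=1$ for $|x|\le2$, we have $U(s)=D\varphi(t+s,X(s))$ for $s\le\tau$. By (3.2), $U(\cdot\wedge\tau)$ is a bounded martingale and

$$\tfrac12E[J]=E[\varphi(t+\tau,X(\tau))]-\varphi(t,x).\tag{4.4}$$

If $|y|=2$, then $d_a(x,y)\le1+10\varepsilon$. To see this, go straight from $x$ to $(2+\varepsilon)e_1$, then along the sphere of radius $2+\varepsilon$, and then radially to $y$. The three pieces have $d_a$-lengths at most $1+2\varepsilon$, $7\varepsilon$ and $\varepsilon$. If $|y|\le2$, then $d_a(x,y)\le4$. Since $(1+\varepsilon)(1+10\varepsilon)^2\le1+22\varepsilon$, Lemma 3.7, (4.3) and (4.4) give

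$$E[J]\le(1+22\varepsilon)E[T]+C.\tag{4.5}$$

On $\{\tau<\tau_0\}$ we have $|X(\tau)|=2$, and so $|e_1+\int_0^\tau U\,ds|\ge2-2\varepsilon$. By the Cauchy–Schwarz inequality, $\int_0^\tau|U+Te_1|^2ds\ge(4-8\varepsilon)T$. The parallelogram law then gives

$$S:=\int_0^\tau|U-Te_1|^2ds\le2J-(2-8\varepsilon)T.$$

This also holds on $\{\tau=\tau_0\}$, where $T=0$. In particular $T\le2J$, so $E[T]$ is finite. From (4.5),

$$E[S]\le52\varepsilon E[T]+C.\tag{4.6}$$

Define the stopping time $\sigma$ by $\int_0^\sigma(|U|+k)ds=1/2$. Then $\sigma\le\tau$, because $\int_0^\tau|U|ds\ge1-2\varepsilon$ if $\tau<\tau_0$, and $\int_0^\tau k\,ds=1$ otherwise. The martingale property and integration by parts give

$$\tfrac12\langle e_1,U(0)\rangle=E\Big[\int_0^\sigma\langle e_1,U\rangle(|U|+k)\,ds\Big].$$

Write $\langle e_1,U\rangle=T+\langle e_1,U-Te_1\rangle$ inside this pathwise integral, and use $\alpha\beta\le4\alpha^2+\beta^2/16$. We obtain

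$$\tfrac12\langle e_1,U(0)\rangle\ge\tfrac12E[T]-4E[S]-\tfrac1{16}E\Big[\int_0^\tau(|U|+k)^2ds\Big].$$

By (4.3) and (4.5), the last expectation is at most $4E[T]+C$. With (4.6),

$$\tfrac12\langle e_1,U(0)\rangle\ge(\tfrac14-208\varepsilon)E[T]-C\ge-C,$$

which proves (2.2).

The nonempty open set

$$O:=\{(t,x,u):0<t<1/2,\ |x-e_1|<\varepsilon,\ \langle e_1,u\rangle<-C_0\}$$

does not meet $\Sigma_1$. Take a nonzero $g\ge0$ in $C_c^\infty(O)$. For small $\lambda>0$, $L_2:=L_1+\lambda g$ is admissible, and (C.1) and (C.2) hold. Condition (c) of Theorem 2.1 holds with $\psi=0$, so $V_1=V_2$. But $g$ is not affine in $u$. □

## Appendix

We construct the clock in (4.3), following the idea of [14]. For $|y|<\varepsilon$ put $\kappa(y):=(\varepsilon^2-|y|^2)^{-2}$. Then

$$\tfrac12\triangle\kappa=2d(\varepsilon^2-|y|^2)^{-3}+12|y|^2(\varepsilon^2-|y|^2)^{-4}\le(2d+12)\kappa^2 .$$

Let $\tau_\varepsilon$ be the first time at which $|W|=\varepsilon$. For $s<\tau_\varepsilon$ put $k(s):=\kappa(W(s))$ and $\Lambda(s):=\int_0^sk\,dr$. With $m:=2d+13$, Itô's formula shows that

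$$e^{-m\Lambda(s)}k(s)+\int_0^se^{-m\Lambda(r)}k(r)^2dr$$

is a nonnegative local supermartingale on $[0,\tau_\varepsilon)$. Its paths are therefore bounded a.s. Since $k(s)\to\infty$ as $s\uparrow\tau_\varepsilon$, we must have $\Lambda(s)\to\infty$.

Hence the time $\tau_0$ at which $\Lambda=1$ is smaller than $\tau_\varepsilon$. Also $\tau_0\le\varepsilon^4$, because $k\ge\varepsilon^{-4}$. Optional stopping and Fatou's lemma give $E[\int_0^{\tau_0}k^2ds]\le e^m\varepsilon^{-4}$. Finally $1\le\tau_0\int_0^{\tau_0}k^2ds$ by the Cauchy–Schwarz inequality.
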